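\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[letterpaper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mZ}{\mathcal{Z}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}

\title{Mode Collapse in Randomized Generative Adversarial Networks:\\ A Diversity Ceiling and a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A randomized generative adversarial network (GAN) draws its generator from a posterior distribution determined by the discriminator. At the Nash equilibrium the average of these generators matches the data, but an individual generator need not. We determine how diverse an individual generator can be. For infinitely wide networks of any depth, with Gaussian priors and binary or categorical latent noise, we prove that no discriminator can raise the diversity of a generator above an explicit ceiling. The ceiling is exact, it does not depend on the data, the loss or the sample size, and it is asymptotically equal to the diversity of an untrained network. Consequently, single generators can learn the data only if the data are sub-Gaussian, with the ceiling as variance proxy. For deep chaotic networks and for one-hot latent noise, we show that this condition is also sufficient. We also identify the equilibrium when it fails: each generator produces one soft cluster of the Kiefer--Wolfowitz mixture fitted to the data. Two weaker inequalities hold for finite networks of arbitrary architecture, one of them with Gaussian latent noise. The key observation is that neural network priors are reflection positive in the latent variable.
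\end{abstract}

\section{Introduction}

The generative adversarial network (GAN) \citep{goodfellow} is prone to mode collapse: the trained generator reproduces only part of the data distribution. One remedy is to replace the generator by a distribution over generators. Kim, Song and Liang \citep{ksl} developed this idea into the empirical Bayes-like GAN (EBGAN), which samples generators from a posterior distribution and treats the discriminator as a hyperparameter. They attribute mode collapse to two causes. The discriminator scores fake samples one at a time, and the optimizer gets trapped.

Exact posterior sampling removes the second cause, so the EBGAN is a model in which the first can be studied by itself. Its effect has remained unclear. The theory in \citep{ksl} concerns the mixture of all generators, and Remark~1 there cautions that a single generator may still collapse under a Gaussian prior. Their experiments point both ways: one generator eventually covers Gaussian data, while on skin lesion images the output separates into distinct patterns. This paper addresses the resulting questions. {\it When does a single generator overcome mode collapse, and what does it generate when it does not?}

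{\bf Our contribution.} We give three main results.
(i) For wide networks with discrete latent noise, we compute the largest diversity that any discriminator can induce in a posterior generator (Theorem~\ref{thm:ceiling}). It exceeds the diversity under the prior by a factor $1+O(1/r)$, where $r$ is the input dimension. Mode collapse therefore occurs even with unlimited capacity, unlimited data and exact sampling.
(ii) For finite networks of arbitrary architecture, we show that the most probable way of assigning latent codes to modes is always a totally collapsed one, and that no discriminator can appreciably enlarge the weights on Gaussian latent noise (Theorem~\ref{thm:finite}).
(iii) When the prior correlates all pairs of latent codes equally, as deep chaotic networks asymptotically do, we solve for the equilibrium (Theorem~\ref{thm:phase}). Single generators are consistent if and only if the data are sub-Gaussian at the scale of the ceiling. Otherwise they split the data into the clusters of a nonparametric maximum likelihood estimator.

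{\bf Related Works.} Mixed strategies for GANs appear in \citep{arora,saatchi,he,hsieh}. The convergence of Langevin-type algorithms to regularized mixed equilibria is studied in \citep{domingo,lu}, and recent work gives local stability theorems \citep{seo,wangchizat} and a counterexample to global convergence \citep{mourrat}. These results concern reaching the equilibrium. They do not say whether the generators that compose it resemble the data.

Existing explanations of mode collapse rely on training dynamics \citep{durr} or on the limited regularity of the generator \citep{lei,salmona}. The closest in spirit is \citep{durr}, which finds a collapse transition in a particle model of training as the coupling between particles grows. It is also known that the best response to a fixed discriminator can be taken to be a constant generator \citep{metz}. That observation concerns the maximizer of the likelihood. It does not control the posterior, in which the likelihood competes with the volume of the non-constant generators.

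Our main tools are Gaussian domination and the chessboard estimate, invented in \citep{fss,fils} to prove phase transitions in lattice spin systems. Our proofs of the two inequalities follow the pattern of those papers. What is new is that ordinary network priors satisfy their hypothesis, and what this implies for GANs. Reflection positivity of specially constructed networks on the real line is studied in \citep{ferko}, where it is also shown that adding layers preserves it. The spectrum of network kernels on the Boolean cube was analyzed in \citep{yangsalman}, which proves that the even and the odd eigenvalues decrease separately. The clusters in Theorem~\ref{thm:phase} are classical objects of mixture theory \citep{kw,lindsay}, rate-distortion theory and deterministic annealing \citep{rose}; see also \citep{rigollet}.

Section 2 establishes the ceiling. Section 3 identifies the equilibrium and its phase transition, Section 4 works out examples, and Section 5 concludes. All proofs are in the supplement at the end.

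\section{A Diversity Ceiling for Randomized GANs}

\subsection{The Posterior and the Prior}

Let $p$ be the data distribution on $\R^d$. A generator $G$ maps a latent variable $z$ to $\R^d$. We write $\E_z$ for expectation over $z$, $p_G$ for the law of $G(z)$, and $\bar G=\E_zG(z)$. For a distribution $\pi$ of generators, $p_\pi=\E_\pi\, p_G$ is the mixture output. Given a prior $q$, a sample size $N$ and a discriminator $D:\R^d\to(0,1)$, the posterior of \citep{ksl} is
\begin{equation}\label{eq:post}
\pi_f(dG)\propto \exp\{\E_z f(G(z))\}\,q(dG),\qquad f=N\phi_3(D),
\end{equation}
where $\phi_3(D)=-\log(1-D)$ or $\log D$. We allow $f$ to be any measurable real function, bounded above or below, for which (\ref{eq:post}) can be normalized. We call such an $f$ a {\it score}. This covers all sample sizes, temperatures and discriminator architectures.

The latent variable consists of $\ell$ independent symbols from an alphabet of size $Q\ge2$. Let $e_1,\dots,e_Q\in\R^{Q-1}$ be unit vectors with pairwise inner products $-1/(Q-1)$. Then $z$ is uniform on
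\[
\mZ=\{e_1,\dots,e_Q\}^\ell\subset\R^r,\qquad r=\ell(Q-1),\qquad M=|\mZ|=Q^\ell .
\]
The case $Q=2$ is binary noise $z\in\{\pm1\}^\ell$, and the case $\ell=1$ is a centered one-hot code. The generator has $L\ge1$ hidden layers of width $m$:
\[
y^1(z)=\beta^0+W^0z,\qquad y^{j+1}(z)=\beta^j+W^j\psi(y^j(z))\quad(1\le j\le L),\qquad G=y^{L+1}.
\]
Under the prior, all parameters are independent centered Gaussians. The entries of $\beta^j$ have variance $b_j\ge0$. Those of $W^0$ have variance $w_0/\ell$, and those of $W^j$, $j\ge1$, have variance $w_j/m$. All $w_j$ are positive.

\begin{assumption}\label{ass:prior}
The activation $\psi$ is Lipschitz and not affine, $b_L>0$, and $b_0\ge w_0/r$.
\end{assumption}

The last condition holds whenever the biases of the first layer have at least the variance of its weights, as under the isotropic prior of \citep{ksl}. Assumption~\ref{ass:prior} is in force throughout, except in Section~\ref{sec:finite}.

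We identify $G$ with the vector $(G(z))_{z\in\mZ}$ and write $q_m$ for its prior law. As $m\to\infty$, $q_m$ converges to a law $q_\infty$ under which the $d$ coordinates of $G$ are independent centered Gaussian processes with a common kernel $K$ \citep{neal,hanin}. The Hermite expansion of $\psi$, applied layer by layer \citep{daniely}, gives
\begin{equation}\label{eq:kernel}
K(z,z')=\Phi\big(b_0+w_0\,z^Tz'/\ell\big),\qquad \Phi(t)=\sum_{n\ge0}c_nt^n\quad(|t|\le b_0+w_0).
\end{equation}
Here all $c_n\ge0$, $c_0\ge b_L$, and infinitely many $c_n$ are positive because $\psi$ is not a polynomial. The function $\Phi$ does not depend on $\ell$ or $Q$.

For functions on $\mZ$, put $\langle h,h'\rangle=\E_z\,h(z)^Th'(z)$. Let $P_k$ be the orthogonal projection onto the interactions of order $k$ in the analysis of variance decomposition, so that $P_0G=\bar G$. On scalar functions its rank is $n_k=\binom{\ell}{k}(Q-1)^k$. We let $K$ act by $(Kh)(z)=\E_{z'}K(z,z')h(z')$.

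\begin{lemma}\label{lem:spectrum}
We have $K=\sum_{k=0}^\ell\lambda_kP_k$, where $\lambda_0-b_L\ge\lambda_1\ge\lambda_2\ge\dots\ge\lambda_\ell>0$.
\end{lemma}

In particular, every function from $\mZ$ to $\R^d$ lies in the support of $q_\infty$, so the generator has unlimited capacity.

\subsection{The Ceiling}

Define
\[
\sigma^2=\sum_{k\ge1}n_k\lambda_k,\qquad
\lambda_k^*=\Big(\frac1{\lambda_k}-\frac1{\lambda_0}\Big)^{-1}\quad(k\ge1),\qquad
\sigma_*^2=\sum_{k\ge1}n_k\lambda_k^* .
\]
The number $\sigma^2$ is the diversity of an untrained generator, since $\E_{q_\infty}\Cov_z(G(z))=\sigma^2I_d$. By Lemma~\ref{lem:spectrum}, $\lambda_k^*\le\lambda_k(1+\lambda_1/b_L)$. Also $\lambda_1\le\sigma^2/r$, because $n_1=r$. Hence
\begin{equation}\label{eq:sandwich}
\sigma^2\le\sigma_*^2\le\sigma^2\Big(1+\frac{\sigma^2}{r\,b_L}\Big).
\end{equation}

\begin{theorem}[Diversity ceiling]\label{thm:ceiling}
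Let $q=q_\infty$ and $\pi=\pi_f$ for an arbitrary score $f$. For every $h:\mZ\to\R^d$ with $\E_zh(z)=0$,
\begin{equation}\label{eq:dom}
\E_{\pi}\exp\langle h,G\rangle\le\exp\Big\{\frac12\sum_{k\ge1}\lambda_k^*\|P_kh\|^2\Big\}.
\end{equation}
Consequently, for all $z\in\mZ$ and $t\in\R^d$,
\begin{equation}\label{eq:subg}
\E_\pi\exp\{t^T(G(z)-\bar G)\}\le e^{\sigma_*^2|t|^2/2},\qquad
\E_\pi\Cov_z(G(z))\preceq\sigma_*^2I_d .
\end{equation}
The constant is exact: for every $N$ and either choice of $\phi_3$, there are discriminators for which $\E_\pi\Cov_z(G(z))$ is arbitrarily close to $\sigma_*^2I_d$.
\end{theorem}

No concavity or smoothness of $f$ is required. A discriminator can move the center $\bar G$ anywhere and make it as variable as it likes, but it cannot spread one generator around its center beyond the scale $\sigma_*$.

We call a law $\pi$ {\it dominated} if it satisfies (\ref{eq:dom}). Mixtures and weak limits of dominated laws are dominated, so randomizing the discriminator as in \citep{saatchi} does not lift the ceiling. We call $p$ {\it $s^2$-sub-Gaussian} if it has a mean $\bar x$ and $\int e^{t^T(x-\bar x)}p(dx)\le e^{s^2|t|^2/2}$ for all $t$.

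\begin{corollary}[Mode collapse]\label{cor:collapse}
Let $\pi$ be dominated and let $u\in\R^d$ be a unit vector.
\begin{itemize}
\item[(i)] If the sets $A_1,A_2$ satisfy $\inf_{A_2}u^Tx-\sup_{A_1}u^Tx\ge\Delta>0$, then
\[
\E_\pi\min\{p_G(A_1),p_G(A_2)\}\le 2\exp\{-\Delta^2/(8\sigma_*^2)\}.
\]
\item[(ii)] Let $G_1,\dots,G_{k_g}$ have dominated laws, with any dependence among them. Let $W_2$ be the Wasserstein distance and $V_{k_g}=\inf_{x_1,\dots,x_{k_g}}\int\min_j|x-x_j|^2p(dx)$. Then
\[
\Big\{\E\, W_2^2\Big(\frac1{k_g}\sum_jp_{G_j},\,p\Big)\Big\}^{1/2}\ge V_{k_g}^{1/2}-\sigma_*\sqrt d .
\]
\item[(iii)] Every law $\pi'$ satisfies
\[
\E_{\pi'}\Var_z(u^TG(z))\le\sigma_*^2\big(1+\sqrt{2\KL(\pi'\|\pi)/r}\big)^2 .
\]
In particular, $\pi\{\Var_z(u^TG(z))\ge(1+\delta)^2\sigma_*^2\}\le e^{-r\delta^2/2}$ for $\delta>0$.
\item[(iv)] Consider any sequence of priors with $\sigma_*\to\sigma_0<\infty$, and a dominated law for each. If $p_G\to p$ weakly in probability, then $p$ is $\sigma_0^2$-sub-Gaussian.
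\end{itemize}
\end{corollary}

\begin{remark}\rm
Parts (ii) and (iii) quantify the two remedies proposed in \citep{ksl}. The first is to pool $k_g$ generators. For $p=\mathcal N(0,s^2I_d)$, Shannon's rate-distortion bound gives $V_{k_g}\ge ds^2k_g^{-2/d}$, so an error of $\delta\sqrt d$ requires $k_g\ge\{s/(\sigma_*+\delta)\}^d$. The second is to multiply the prior by $e^{-\lambda R(G)}$, where $R$ compares $p_G$ with $p$. If $R$ is truncated to $[0,1]$, the new posterior $\pi'$ has $\KL(\pi'\|\pi_f)\le\lambda$. Raising the ceiling by a fixed factor then requires $\lambda$ to be at least of order $r$.
\end{remark}

\subsection{Finite Networks}\label{sec:finite}

The mechanism behind Theorem~\ref{thm:ceiling} lies in the first layer, and part of it survives without any limit. Let
\[
G(z)=T_\eta(\beta+Wz).
\]
Here $\beta\in\R^m$ and $W$ have independent centered Gaussian entries with variances $b_0$ and $w_0/\ell$. The map $T$ is jointly measurable, and $\eta$ is independent of $(\beta,W)$ with an arbitrary prior. Thus $T_\eta$ may contain convolutions, attention or skip connections.

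\begin{theorem}\label{thm:finite}
Let $f$ be any score.
\begin{itemize}
\item[(i)] Suppose that $z$ is uniform on $\mZ$ and $b_0\ge w_0/r$. For any measurable sets $(A_z)_{z\in\mZ}$,
\[
\pi_f\{G(z)\in A_z\text{ for all }z\}\le\prod_{z'\in\mZ}\pi_f\{G(z)\in A_{z'}\text{ for all }z\}^{1/M}.
\]
\item[(ii)] Suppose that $z\sim\mathcal N(0,I_\ell)$ and $b_0>w_0/\ell$. Put $\tilde w=(\ell/w_0-1/b_0)^{-1}$. Under $\pi_f$, the vector of ordered singular values of $W$ is stochastically smaller than that of an $m\times\ell$ matrix with independent $\mathcal N(0,\tilde w)$ entries.
\end{itemize}
\end{theorem}

To interpret (i), partition $\R^d$ into finitely many modes. Among all assignments of latent codes to modes, the largest posterior probability is attained by one that sends every code to the same mode.

In (ii), $\tilde w$ is the prior variance times $1+O(1/\ell)$. Suppose that every $T_\eta$ is $C_T$-Lipschitz, as under spectral normalization. The Gaussian Poincar\'e inequality and the standard bound on the norm of a Gaussian matrix then give, for every discriminator and every unit vector $u$,
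\[
\E_{\pi_f}\{\Var_z(u^TG(z))\}^{1/2}\le C_T\,\E_{\pi_f}\|W\|_{\rm op}\le C_T\sqrt{\tilde w}\,(\sqrt m+\sqrt\ell).
\]

\section{The Nash Equilibrium and Its Phase Transition}

\subsection{The Equilibrium Selected by the EBGAN}

We return to the priors $q_m$, $m\le\infty$, and let the discriminator respond to the generators. As in Section 2 of \citep{ksl}, we work with the population $p$ and an unrestricted discriminator.

\begin{assumption}\label{ass:data}
The data have a positive continuous density $p$ with $\int(|x|^2+|\log p|)\,p\,dx<\infty$.
\end{assumption}

The best discriminator against $\pi$ is $D_\pi=p/(p+p_\pi)$ \citep{goodfellow}. The EBGAN algorithm therefore seeks a solution of
\begin{equation}\label{eq:fixed}
\pi=\pi_f,\qquad f=N\phi_3(D_\pi).
\end{equation}
Define $F$ by $F(1)=0$ and $F'(t)=\phi_3(1/2)-\phi_3(1/(1+t))$, and put
\[
\mF(\pi)=N\int F(p_\pi/p)\,p\,dx+\KL(\pi\|q_m).
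\]

\begin{lemma}[Selection of the equilibrium]\label{lem:select}
Suppose Assumption~\ref{ass:data} holds. For either choice of $\phi_3$, equation (\ref{eq:fixed}) has exactly one solution $\pi_{N,m}$ with $\mF<\infty$. As $N,m\to\infty$ at any relative rate, $\pi_{N,m}$ converges weakly to
\[
\pi_*=\arg\min\{\KL(\pi\|q_\infty):\ p_\pi=p\}.
\]
The law $\pi_*$ is dominated.
\end{lemma}

Since $p_{\pi_*}=p$, the law $\pi_*$ and the discriminator $D\equiv1/2$ form an exact Nash equilibrium. Corollary~\ref{cor:collapse} nevertheless applies to it. The limit includes the regime of \citep{ksl}, in which the number of parameters grows more slowly than $N$.

\subsection{The Sharp Threshold}

We now compute $\pi_*$ as the number of latent codes grows, for the following class of priors.

\begin{assumption}\label{ass:equi}
Along the sequence of priors, $M\to\infty$, $\lambda_0$ stays bounded away from $0$ and $\infty$, and $\max_{k\ge1}|M\lambda_k-\sigma_0^2|\to0$ for some $\sigma_0>0$.
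\end{assumption}

Then both $\sigma$ and $\sigma_*$ tend to $\sigma_0$. The assumption holds for one-hot codes with any fixed depth, activation and variances. Indeed, for $\ell=1$ and $Q\to\infty$,
\[
M\lambda_1=\Phi(b_0+w_0)-\Phi(b_0-w_0/r)\to\Phi(b_0+w_0)-\Phi(b_0).
\]
Section~\ref{sec:deep} verifies it for deep chaotic networks with binary noise.

Let $\gamma_u$ be the density of $\mathcal N(u,\sigma_0^2I_d)$. The population Kiefer--Wolfowitz estimator and its fitted density are
\[
\nu_*=\arg\max_\nu\int p(x)\log\Big\{\int\gamma_u(x)\,\nu(du)\Big\}dx,\qquad p_*=\int\gamma_u\,\nu_*(du),
\]
where $\nu$ ranges over all probability measures on $\R^d$. The {\it soft cluster} with center $u$ is the density
\[
\mu_u(x)\propto p(x)\,\gamma_u(x)/p_*(x).
\]
It is the data density weighted by the posterior membership of $x$ in the component $u$.

\begin{theorem}[Phase transition]\label{thm:phase}
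Suppose Assumptions~\ref{ass:data} and \ref{ass:equi} hold. Then $\nu_*$ exists and is unique, and for $G\sim\pi_*$,
\[
(\bar G,\ p_G)\ \stackrel{d}{\to}\ (U_*,\ \mu_{U_*}),\qquad U_*\sim\nu_*,
\]
where probability measures carry the weak topology. Moreover:
\begin{itemize}
\item[(i)] If $p$ is $\sigma_0^2$-sub-Gaussian, then $\nu_*$ is a point mass and $p_G\to p$ in probability.
\item[(ii)] Otherwise $\nu_*$ is not a point mass, and $\mu_{U_*}\ne p$ with probability one.
\end{itemize}
\end{theorem}

\begin{remark}\rm
The threshold coincides with the necessary condition of Corollary~\ref{cor:collapse}(iv). Thus, whenever any sequence of discriminators makes single generators consistent, the EBGAN equilibrium does so too. Beyond the threshold, the EBGAN performs empirical Bayes clustering although its objective contains no clustering term. The theorem also shows when enlarging the prior variance, as suggested in \citep{ksl}, removes collapse. A finite $\sigma_0$ suffices for sub-Gaussian data, and no finite $\sigma_0$ suffices for heavier tails.
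\end{remark}

\section{Examples}

\subsection{A Gaussian Example}

For Gaussian data the threshold is sharp at every fixed depth, without Assumption~\ref{ass:equi}.

\begin{proposition}\label{prop:gauss}
Let $p=\mathcal N(\bar x,\diag(s_j^2))$ with all $s_j>0$. Fix $Q$, $L$, $\psi$ and the $b_j,w_j$, and let $\ell\to\infty$. Put $\sigma_0^2=\Phi(b_0+w_0)-\Phi(b_0)$. Then $\sigma_*\to\sigma_0$, and under $\pi_*$,
\[
p_G\stackrel{d}{\to}\mathcal N\big(U_*,\diag(\min\{s_j^2,\sigma_0^2\})\big),\qquad
U_*\sim\mathcal N\big(\bar x,\diag((s_j^2-\sigma_0^2)_+)\big).
\]
\end{proposition}

Each generator reproduces the principal variances that lie below the ceiling and clips the others. The excess appears as disagreement between generators.

\subsection{A Mixture Gaussian Example}

Suppose Assumption~\ref{ass:equi} holds. If $p=\sum_j\alpha_j\gamma_{u_j}$ is a finite mixture, then $p_*=p$ and $\mu_{u_j}=\gamma_{u_j}$. In the limit, a generator produces exactly one component, and it chooses component $j$ with probability $\alpha_j$.

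Next take $p=(1-\alpha)\mathcal N(0,s^2)+\alpha\mathcal N(\Delta,s^2)$ with $0<\alpha<1/2$. The smallest sub-Gaussian variance proxy of a Bernoulli($\alpha$) variable is $(1/2-\alpha)/\log(1/\alpha-1)$ \citep{buldygin}. So collapse is absent if and only if
\[
s^2+\Delta^2\,\frac{1/2-\alpha}{\log(1/\alpha-1)}\le\sigma_0^2 .
\]
A rare mode contributes only about $\alpha\Delta^2$ to the variance, but about $\Delta^2/\{2\log(1/\alpha)\}$ to this criterion. Imbalanced data can therefore collapse even when their variance is far below the ceiling.

\subsection{Deep Generators}\label{sec:deep}

Let $w_j=w$ for $1\le j\le L$ and $b_j=b$ for $1\le j<L$, and keep the output bias variance $b_L\ge b$ fixed. Suppose that the variance $v=b_0+w_0$ is preserved by the hidden layers, that is, $v=b+w\,\E\psi(\sqrt v\xi)^2$ for $\xi\sim\mathcal N(0,1)$. The correlation map of \citep{poole} is
\[
\kappa(t)=\{b+w\,\E\psi(\sqrt v\xi)\psi(\sqrt v\xi')\}/v,
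\]
where $\xi,\xi'$ are standard Gaussians with correlation $t$. The network is called ordered, critical or chaotic according to whether $\chi=\kappa'(1)$ is below, equal to or above $1$.

\begin{proposition}\label{prop:deep}
\begin{itemize}
\item[(i)] If $\chi\le1$, then $\sigma^2\le v\chi^L$, and $\sigma_*\to0$ as $L\to\infty$, uniformly in $\ell$ and $Q$.
\item[(ii)] If $\chi>1$, let $c$ be the fixed point of $\kappa$ in $[0,1)$. There is a constant $C$ such that Assumption~\ref{ass:equi} holds for $Q=2$, $\ell\to\infty$ and $L\ge C\ell$, with $\sigma_0^2=v(1-c)$.
\end{itemize}
\end{proposition}

For the ReLU, $v=b+wv/2$ forces $\chi=w/2\le1$. Deep ReLU generators drawn from the posterior are therefore asymptotically constant, uniformly over all discriminators and sample sizes. Deep chaotic generators follow Theorem~\ref{thm:phase}.

\section{Conclusion}

Scoring fake samples one at a time is enough, by itself, to cause mode collapse. Randomization makes the mixture of generators correct, but the diversity of each generator remains bounded by the prior. For the priors of Section 3.2, the boundary between coverage and collapse is exactly the sub-Gaussian condition, and the collapsed generators are the Kiefer--Wolfowitz clusters.

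These results describe posteriors and equilibria, and they do not bound the time needed to sample from them. The exact ceiling is proved for infinite width and discrete latent noise. For Gaussian latent noise we have only Theorem~\ref{thm:finite}(ii). We also do not know whether the sub-Gaussian condition is sufficient for non-Gaussian data at fixed depth with binary noise.

\newpage
\appendix
\begin{center}{\bf\Large Supplementary Material}\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\def\thesection{S\arabic{section}}
\def\theequation{S\arabic{section}.\arabic{equation}}

\section{Theoretical Proofs}

We use the entropy inequality $\E_{\pi'}X\le\KL(\pi'\|\pi)+\log\E_\pi e^X$ several times. We write $z_{-i}$ for $z$ with its $i$th symbol removed.

\subsection{Proof of Lemma \ref{lem:spectrum}}

For $S\subset\{1,\dots,\ell\}$, let $H_S$ be the span of the products $\prod_{i\in S}g_i(z_i)$ of mean-zero functions. The range of $P_k$ is the sum of the $H_S$ with $|S|=k$. The kernel $K$ is a function of the indicators $1\{z_i=z_i'\}$, hence a linear combination of their products. Each such product acts on $H_S$ as a scalar. By symmetry among the positions, the eigenvalue of $K$ on $H_S$ depends only on $|S|$.

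Fix $i$ and write
\[
K(z,z')=K^{\ne}(z_{-i},z'_{-i})+1\{z_i=z_i'\}\,K^{\Delta}(z_{-i},z'_{-i}),\qquad
K^{\ne}=\Phi\Big(b_0-\frac{w_0}r+\frac{w_0}\ell z_{-i}^Tz'_{-i}\Big).
\]
Since $b_0\ge w_0/r$, the argument of $\Phi$ is a positive semidefinite kernel. By (\ref{eq:kernel}) and the Schur product theorem, so is $K^{\ne}-b_L$.

Let $h\in H_S$ with $i\notin S$ and $|S|=k$, and let $g(z_i)\ne0$ have mean zero. Then
\[
\lambda_kh=K^{\ne}h+Q^{-1}K^\Delta h,\qquad \lambda_{k+1}\,gh=K(gh)=Q^{-1}g\,K^\Delta h .
\]
Thus $K^{\ne}h=(\lambda_k-\lambda_{k+1})h$. This gives $\lambda_k\ge\lambda_{k+1}$, and the choice $h=1$ gives $\lambda_0-\lambda_1\ge b_L$.

Finally, choose $n\ge\ell$ with $c_n>0$. Expanding the powers in (\ref{eq:kernel}) writes $K$ as a sum of positive semidefinite kernels. Since $b_0>0$, one of them is a positive multiple of $\prod_iz_i^Tz_i'$. This kernel acts on $H_{\{1,\dots,\ell\}}$ as $(Q-1)^{-\ell}$, so $\lambda_\ell>0$. \qed

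\subsection{Proof of Theorem \ref{thm:ceiling}}

{\it Step 1: removing the constant mode.} The prior density is proportional to $\exp\{-\langle G,K^{-1}G\rangle/2\}$. Put $a_k=1/\lambda_k-1/\lambda_0$ and $\mathsf A=\sum_ka_kP_k$. By Lemma~\ref{lem:spectrum}, $0=a_0<a_1\le\dots\le a_\ell$. Define
\[
\rho(dx)=\exp\Big\{\frac1M\Big(f(x)-\frac{|x|^2}{2\lambda_0}\Big)\Big\}dx,\qquad
Z(h)=\int e^{-\langle G-h,\mathsf A(G-h)\rangle/2}\prod_{z\in\mZ}\rho(dG(z))
\]
for arbitrary $h:\mZ\to\R^d$. Up to a constant factor, $Z(0)$ is the normalizing constant of $\pi_f$, so it is positive and finite. Expanding the square gives
\begin{equation}\label{eq:ratio}
Z(h)/Z(0)=e^{-\langle h,\mathsf Ah\rangle/2}\,\E_{\pi_f}e^{\langle\mathsf Ah,G\rangle}.
\end{equation}
Since $\mathsf A$ annihilates constants, $Z(h)=Z(0)$ for constant $h$.

{\it Step 2: $Z(h)\le Z(0)$ for all $h$.} Fix a position $i$. For a function $Y$ on $\mZ$, let $Y_j$ be its restriction to $z_i=e_j$, viewed as a function of $z_{-i}$. Put $Y_\bullet=Q^{-1}\sum_jY_j$. On functions of $z_{-i}$, let $\mathsf B$ and $\mathsf C$ multiply interactions of order $k$ by $a_{k+1}$ and $a_{k+1}-a_k$, respectively. The interactions of $Y$ that do not involve $i$ make up $Y_\bullet$, and the others make up $Y-Y_\bullet$. Hence
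\begin{align*}
\langle Y,\mathsf AY\rangle
&=\langle Y_\bullet,(\mathsf B-\mathsf C)Y_\bullet\rangle+\frac1Q\sum_j\langle Y_j-Y_\bullet,\mathsf B(Y_j-Y_\bullet)\rangle\\
&=\frac1Q\sum_j\langle Y_j,\mathsf BY_j\rangle-\langle Y_\bullet,\mathsf CY_\bullet\rangle .
\end{align*}
The operator $\mathsf C$ is positive semidefinite. For $Q=2$, this is reflection positivity under $z_i\mapsto-z_i$. Let $\Xi$ be a centered Gaussian vector with covariance operator $\mathsf C$. Then
\[
e^{\langle Y_\bullet,\mathsf CY_\bullet\rangle/2}=\E\prod_je^{\langle\Xi,Y_j\rangle/Q}.
\]
Taking $Y=G-h$ and using Tonelli's theorem, we get $Z(h)=\E\prod_jI(h_j,\Xi)$, where
\[
I(y,\xi)=\int\exp\Big\{-\frac{\langle X-y,\mathsf B(X-y)\rangle}{2Q}+\frac{\langle\xi,X-y\rangle}Q\Big\}\prod_{z_{-i}}\rho(dX(z_{-i})).
\]
The function $I$ is the same for all $j$, because the same score is applied at every latent code. Let $h^{(j)}$ be the function on $\mZ$ whose $Q$ restrictions all equal $h_j$. H\"older's inequality gives
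\[
Z(h)\le\prod_j\{\E I(h_j,\Xi)^Q\}^{1/Q}=\prod_jZ(h^{(j)})^{1/Q}\le\max_jZ(h^{(j)}).
\]
The function $h^{(j)}$ does not depend on $z_i$, nor on any symbol on which $h$ did not depend. Applying the inequality for $i=1,\dots,\ell$ in turn bounds $Z(h)$ by the value of $Z$ at a constant function, which is $Z(0)$.

{\it Step 3: the inequalities.} Replacing $h$ in (\ref{eq:ratio}) by $\sum_{k\ge1}\lambda_k^*P_kh$ gives (\ref{eq:dom}). For $z_0\in\mZ$, put $\delta_{z_0}=M\,1\{z=z_0\}$. By symmetry, $\|P_k\delta_{z_0}\|^2$ does not depend on $z_0$, and its average over $z_0$ is the trace $n_k$. The choice $h=t(\delta_{z_0}-1)$ gives the first part of (\ref{eq:subg}). Expanding at $t=0$ and averaging over $z_0$ gives the second.

{\it Step 4: exactness.} Let $0<s<1/\lambda_0$ and $f_R(x)=s\min(|x|^2,R)/2$. Being bounded, $f_R$ equals $N\phi_3(D)$ up to an additive constant for some $D:\R^d\to(0,1)$. By monotone convergence, as $R\to\infty$ the second moments of $\pi_{f_R}$ tend to those of the centered Gaussian law with eigenvalues $(1/\lambda_k-s)^{-1}$. Thus $\E\Cov_z(G(z))\to\sum_{k\ge1}n_k(1/\lambda_k-s)^{-1}I_d$. Now let $s\uparrow1/\lambda_0$. \qed

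\subsection{Proof of Corollary \ref{cor:collapse}}

By Step 3 above, every dominated law satisfies (\ref{eq:subg}).

(i) The point $u^T\bar G$ is at distance at least $\Delta/2$ from one of the sets $u^TA_1$ and $u^TA_2$. So the minimum is at most $\mathbb P_z\{|u^T(G(z)-\bar G)|\ge\Delta/2\}$. Take expectations and apply Chernoff's bound.

(ii) The measure $k_g^{-1}\sum_j\delta_{\bar G_j}$ has at most $k_g$ atoms, so its $W_2$ distance to $p$ is at least $V_{k_g}^{1/2}$. Its expected squared distance to $k_g^{-1}\sum_jp_{G_j}$ is at most $d\sigma_*^2$, by (\ref{eq:subg}). The triangle and Minkowski inequalities give the claim.

(iii) Put $X=u^T(G-\bar G)$ and $V=\|X\|^2=\Var_z(u^TG(z))$. Let $\xi$ be a standard Gaussian vector in the space of scalar mean-zero functions on $\mZ$. Then $e^{tV}=\E_\xi e^{\sqrt{2t}\langle\xi,X\rangle}$. Take $t=xr/(2\sigma_*^2)$ with $0<x<1$. Since $\lambda_k^*\le\lambda_1^*\le\sigma_*^2/r$, we have $2t\lambda_k^*\le x$. So (\ref{eq:dom}) gives
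\[
\log\E_\pi e^{tV}\le-\frac12\sum_{k\ge1}n_k\log(1-2t\lambda_k^*)\le\frac{t\sigma_*^2}{1-x}.
\]
By the entropy inequality,
\[
\E_{\pi'}V\le\sigma_*^2\Big\{\frac{2\KL(\pi'\|\pi)}{rx}+\frac1{1-x}\Big\}.
\]
Minimizing over $x$ proves the first claim. For the second, let $\pi'$ be $\pi$ conditioned on the event $E$ in question, so that $\KL(\pi'\|\pi)=-\log\pi(E)$.

(iv) Put $X=G(z)$ with both $G$ and $z$ random. The law of $X$ tends to $p$, and $X-\bar G$ is tight by (\ref{eq:subg}). So $(X,\bar G)$ has a subsequential limit $(X_0,U)$. For bounded continuous $g_1,g_2$,
\[
\E\, g_1(X)g_2(\bar G)=\E\Big[g_2(\bar G)\int g_1\,dp_G\Big]=\E g_2(\bar G)\int g_1\,dp+o(1).
\]
Hence $X_0\sim p$ is independent of $U$. Fatou's lemma gives $\E e^{t^TX_0}\,\E e^{-t^TU}\le e^{\sigma_0^2|t|^2/2}$ for all $t$. Both factors are therefore finite, and expansion at $t=0$ shows $\E U=\E X_0$. Jensen's inequality $\E e^{-t^TU}\ge e^{-t^T\E X_0}$ finishes the proof. \qed

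\subsection{Proof of Theorem \ref{thm:finite}}

(i) For a family $g=(g_z)$ of nonnegative measurable functions, put $J(g)=\E_q\prod_zg_z(\eta,\beta+Wz)$. Write $Wz=\sum_iW_iz_i$ and fix $i$. The Gaussian vectors $\beta+W_ie_j$, $1\le j\le Q$, have covariance $(b_0+w_0/\ell)I_m$ and cross-covariance $(b_0-w_0/r)I_m$. As $b_0\ge w_0/r$, they can be represented as $\xi_0+\xi_j$, where $\xi_0,\dots,\xi_Q$ are independent and $\xi_1,\dots,\xi_Q$ are identically distributed.

Condition on $\eta$, $\xi_0$ and the blocks $W_{i'}$ with $i'\ne i$. The $Q$ partial products over $\{z:z_i=e_j\}$ are then independent. Let $I_j$ be their conditional expectations. H\"older's inequality gives
\[
J(g)=\E\prod_jI_j\le\prod_j(\E I_j^Q)^{1/Q}=\prod_jJ(g^{(j)})^{1/Q}.
\]
Here $g^{(j)}_z=g_{z'}$, where $z'$ is $z$ with its $i$th symbol replaced by $e_j$. Iterating over $i$ yields
\[
J(g)\le\prod_{z'}\Big\{\E_q\prod_zg_{z'}(\eta,\beta+Wz)\Big\}^{1/M}.
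\]
Take $g_z(\eta,y)=e^{f(T_\eta(y))/M}\,1\{T_\eta(y)\in A_z\}$ and divide by the normalizing constant.

(ii) Put $\tilde f_\eta(y)=f(T_\eta(y))-|y|^2/(2b_0)$. Since $|\beta|^2=\E_z|\beta+Wz|^2-\|W\|_F^2$, the posterior density of $W$ is proportional to $e^{-\|W\|_F^2/(2\tilde w)}H(WW^T)$, where
\[
H(\Sigma)=\E_\eta\int_{\R^m}\exp\{\E_\xi\tilde f_\eta(\beta+\xi)\}\,d\beta,\qquad \xi\sim\mathcal N(0,\Sigma).
\]
Let $\Sigma'\succeq\Sigma$, and let $\xi'\sim\mathcal N(0,\Sigma'-\Sigma)$ be independent of $\xi$. Jensen's inequality and the translation invariance of $d\beta$ give
\[
H(\Sigma')\le\E_\eta\E_{\xi'}\int\exp\{\E_\xi\tilde f_\eta(\beta+\xi'+\xi)\}\,d\beta=H(\Sigma).
\]

When $W$ has independent $\mathcal N(0,\tilde w)$ entries, $WW^T$ has the law of $O\,\diag(t,0)\,O^T$. Here $O$ is Haar distributed and independent of the ordered nonzero eigenvalues $t=(t_1,\dots,t_{\min(m,\ell)})$. The density of $t$ is proportional to
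\[
\prod_jt_j^{(|m-\ell|-1)/2}e^{-t_j/(2\tilde w)}\prod_{j<k}(t_j-t_k)_+ .
\]
The posterior multiplies this density by $\bar H(t)=\E_OH(O\,\diag(t,0)\,O^T)$, which is nonincreasing in each coordinate.

The kernel $(x-y)_+$ is totally positive of order two, because $(x-y)(x'-y')-(x-y')(x'-y)=(x-x')(y-y')$. Hence the displayed density is multivariate totally positive of order two, a known property of Wishart eigenvalues. Under such a density, bounded nondecreasing functions are nonnegatively correlated \citep{karlin}. Truncating $\bar H$ and passing to the limit gives $\E[g\bar H]\le\E g\,\E\bar H$ for every bounded nondecreasing $g$. This is the asserted stochastic order. \qed

\subsection{Proof of Lemma \ref{lem:select}}

The two losses give $F'(t)=\log\{2t/(1+t)\}$ and $F'(t)=\log\{(1+t)/2\}$. In both cases $F$ is continuous, convex and nonnegative on $[0,\infty)$, and it vanishes only at $1$. Moreover,
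\begin{equation}\label{eq:Fbounds}
0\le tF''(t)\le1,\qquad t|F'(t)|\le C\{1+t+F(t)\}.
\end{equation}

{\it Step 1: $\mF$ has a unique minimizer, and it is equivalent to $q_m$.} Since $b_L>0$, the density $p_{q_m}$ is bounded. So for every bounded set $B$ with $q_m(B)>0$, the conditional law $q_B=q_m(\cdot\,|B)$ has $\mF(q_B)<\infty$. On densities in $L^1(q_m)$, the functional $\mF$ is strictly convex. It is lower semicontinuous by Fatou's lemma, hence weakly lower semicontinuous. Its sublevel sets are uniformly integrable, hence weakly compact. It therefore has a unique minimizer $\pi$, with density $\varrho=d\pi/dq_m$.

If $\varrho$ vanished on such a set $B$, then
\[
\mF((1-s)\pi+sq_B)\le(1-s)\mF(\pi)+s\mF(q_B)+s\log s<\mF(\pi)
\]
for small $s>0$. Hence $\varrho>0$ almost everywhere.

{\it Step 2: the minimizer solves (\ref{eq:fixed}).} Perturb $\pi$ to $(1+sg)\pi$, where $g$ is bounded and $\E_\pi g=0$. The mixture density becomes $(1+s\tilde g)p_\pi$, where $\tilde g(x)=\E[g(G)\,|\,G(z)=x]$. By (\ref{eq:Fbounds}), we may differentiate $\mF$ under the integral at $s=0$. With $t=p_\pi/p$, this gives
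\[
\E_\pi\big[g(G)\{N\E_zF'(t(G(z)))+\log\varrho(G)\}\big]=0 .
\]
The expression in braces is therefore constant, which is (\ref{eq:fixed}).

Conversely, let $\pi'$ solve (\ref{eq:fixed}) with $\mF(\pi')<\infty$, and define $\varrho'$ and $t'$ accordingly. Convexity gives $F(t)\ge F(t')+F'(t')(t-t')$. Together with (\ref{eq:Fbounds}), this shows that the positive part of $F'(t')p_\pi$ is integrable. The negative part is integrable as well, since $\E_\pi\log\varrho'\le\KL(\pi\|q_m)<\infty$. Thus
\[
\mF(\pi)-\mF(\pi')\ge N\!\int\! F'(t')(p_\pi-p_{\pi'})\,dx+\E_\pi\log\varrho'-\E_{\pi'}\log\varrho'+\KL(\pi\|\pi')=\KL(\pi\|\pi').
\]
Since $\pi$ is the minimizer, $\pi'=\pi$.

{\it Step 3: the limit.} The set $\{\pi:p_\pi=p\}$ is convex and weakly compact. It contains $p^{\otimes M}$, which has finite divergence from $q_\infty$. So the information projection $\pi_*$ exists and is unique, and it has finite second moments.

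Given the hidden layers, the coordinates of $G$ are independent Gaussian vectors with a common random kernel $K_m$. The law of large numbers, applied one layer at a time, shows that $K_m\to K$ in probability. On the event $(1-\epsilon)K\preceq K_m\preceq(1+\epsilon)K$, the conditional density of $G$ relative to $q_\infty$ is at least
\[
(1+\epsilon)^{-Md/2}\exp\Big\{-\frac{\epsilon}{2(1-\epsilon)}\langle G,K^{-1}G\rangle\Big\}.
\]
Letting $m\to\infty$ and then $\epsilon\to0$ gives $\limsup_m\KL(\pi_*\|q_m)\le\KL(\pi_*\|q_\infty)$. Consequently,
\[
\mF(\pi_{N,m})\le\mF(\pi_*)\le\KL(\pi_*\|q_\infty)+o(1).
\]
As $N\to\infty$, this forces $p_{\pi_{N,m}}/p\to1$ in $p$-measure, and so $p_{\pi_{N,m}}\to p$ in total variation. The laws $\pi_{N,m}$ are therefore tight, and every limit point $\pi$ has $p_\pi=p$. Joint lower semicontinuity of the divergence gives $\KL(\pi\|q_\infty)\le\KL(\pi_*\|q_\infty)$, so $\pi=\pi_*$.

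The argument includes $m=\infty$. Thus $\pi_*$ is the weak limit of the laws $\pi_{N,\infty}$, which are dominated by Theorem~\ref{thm:ceiling}. By Fatou's lemma, $\pi_*$ is dominated. \qed

\subsection{Proof of Theorem \ref{thm:phase}}

We compare $\pi_*$ with a mixture of product laws, in the manner of Csisz\'ar's conditional limit theorem \citep{csiszar}.

{\it Step 1: the mixing distribution.} This step is classical \citep{lindsay}, and we include it for completeness. The log-likelihood defining $\nu_*$ is bounded above and finite at $\delta_0$. By Fatou's lemma, it is vaguely upper semicontinuous on sub-probability measures. A maximizer therefore exists, and rescaling shows that it has mass one. Strict concavity determines $p_*$, and Fourier inversion then determines $\nu_*$. Also $\log p_*\in L^1(p)$.

Differentiate the log-likelihood along $(1-s)\nu_*+s\delta_u$ at $s=0$. The difference quotients are monotone, and we obtain
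\[
\Psi(u):=\int p\,\gamma_u/p_*\,dx\le1\qquad\text{for all }u .
\]
Since $\int\Psi\,d\nu_*=1$, we have $\Psi=1$ almost everywhere under $\nu_*$. It follows that
\[
\mu_u=\frac{p\,\gamma_u}{p_*\Psi(u)},\qquad \int\mu_u\,\nu_*(du)=p,\qquad
\int\KL(\mu_u\|\gamma_u)\,\nu_*(du)=\KL(p\|p_*).
\]
Up to a Gaussian factor, $\Psi$ is a Laplace transform that is finite everywhere. Hence $\Psi$ is continuous, and $u\mapsto\mu_u$ is continuous in total variation by Scheff\'e's lemma.

{\it Step 2: the prior.} We use the same symbols for laws and their Lebesgue densities. The matrix $(K(z,z'))$ has eigenvalues $M\lambda_k$, so
\begin{align*}
R(G)&:=\log\frac{\prod_z\gamma_{\bar G}(G(z))}{q_\infty(G)}\\
&=\frac{|\bar G|^2}{2\lambda_0}+\frac12\sum_{k\ge1}\Big(\frac1{\lambda_k}-\frac M{\sigma_0^2}\Big)\|P_kG\|^2+\frac d2\sum_{k\ge0}n_k\log\frac{M\lambda_k}{\sigma_0^2}.
\end{align*}
Assumption~\ref{ass:equi} gives $|R(G)|\le o(M)(1+\|G\|^2)$. If $p_\pi=p$, then $\E_\pi\|G\|^2=\int|x|^2p\,dx$. Hence $\E_\pi|R|=o(M)$ uniformly over such $\pi$.

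{\it Step 3: an upper bound.} The law $\pi'=\int\mu_u^{\otimes M}\nu_*(du)$ satisfies $p_{\pi'}=p$. For every $u$, we have $\prod_z\gamma_{\bar G}(G(z))\ge\prod_z\gamma_u(G(z))$. Convexity of the divergence and Step 2 give
\begin{equation}\label{eq:upper}
\KL(\pi_*\|q_\infty)\le\int\KL(\mu_u^{\otimes M}\|q_\infty)\,\nu_*(du)\le M\,\KL(p\|p_*)+o(M).
\end{equation}

{\it Step 4: a matching decomposition.} Let $G\sim\pi_*$, and given $G$ draw $U\sim\mathcal N(\bar G,\sigma_0^2I_d/M)$. Write $\omega(u|G)$ and $\omega(u)$ for the conditional and marginal densities of $U$. Completing the square gives
\[
\omega(u|G)\prod_z\gamma_{\bar G}(G(z))=M^{d/2}\gamma_0(0)\prod_z\gamma_u(G(z)).
\]
We substitute $\gamma_u=\mu_u\Psi(u)p_*/p$ and use Bayes' formula to obtain
\begin{align*}
\log\frac{\pi_*(G)}{q_\infty(G)}
={}&\log\frac{\pi_*(G|U)}{\mu_U^{\otimes M}(G)}-M\log\Psi(U)+\sum_z\log\frac{p}{p_*}(G(z))\\
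&+\log\omega(U)-\log\{M^{d/2}\gamma_0(0)\}+R(G).
\end{align*}
Every term has an integrable negative part. The third has expectation $M\,\KL(p\|p_*)$. The second moment of $U$ is bounded, so $\E\log\omega(U)$ is bounded below. Comparison with (\ref{eq:upper}) yields
\begin{equation}\label{eq:small}
\E\,\KL\big(\pi_*(\cdot|U)\,\big\|\,\mu_U^{\otimes M}\big)+M\,\E\{-\log\Psi(U)\}=o(M).
\end{equation}
Both terms on the left are nonnegative.

{\it Step 5: the limit.} Let $|g|\le1$ and $X=\int g\,dp_G-\int g\,d\mu_U$. Under $\mu_U^{\otimes M}$, Hoeffding's lemma gives $\E e^{t|X|}\le2e^{t^2/(2M)}$. Apply the entropy inequality conditionally on $U$, with $t=\epsilon M$. By (\ref{eq:small}), $\limsup\E|X|\le\epsilon/2$ for every $\epsilon>0$. Thus
\begin{equation}\label{eq:lln}
\E\Big|\int g\,dp_G-\int g\,d\mu_U\Big|\to0 .
\end{equation}

The laws of $U$ are tight. Let $\nu$ be a limit point. By (\ref{eq:small}) and the continuity of $\Psi$, $\nu$ is carried by $\{\Psi=1\}$. Since $\E\,p_G=p$, (\ref{eq:lln}) gives
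\[
p=\int\mu_u\,\nu(du)=\frac p{p_*}\int\gamma_u\,\nu(du).
\]
Hence $\int\gamma_u\,\nu(du)=p_*$, and so $\nu=\nu_*$. Therefore $(U,\mu_U)\stackrel{d}{\to}(U_*,\mu_{U_*})$. We have $U-\bar G\to0$ in probability, and (\ref{eq:lln}) applies to each member of a countable convergence-determining family of functions. This proves the stated convergence.

{\it Step 6: the threshold.} For any $x_0$ and $t=(u-x_0)/\sigma_0^2$,
\begin{equation}\label{eq:mgf}
\int p\,\gamma_u/\gamma_{x_0}\,dx=e^{-\sigma_0^2|t|^2/2}\int e^{t^T(x-x_0)}p\,dx .
\end{equation}
Suppose $p$ is $\sigma_0^2$-sub-Gaussian with mean $\bar x$. Then (\ref{eq:mgf}) is at most one for $x_0=\bar x$ and all $u$. Jensen's inequality gives $\int p\log\{\int\gamma_u\nu(du)/\gamma_{\bar x}\}\,dx\le0$ for every $\nu$. Thus $\nu_*=\delta_{\bar x}$ and $\mu_{\bar x}=p$, which proves (i).

Conversely, suppose that $\nu_*=\delta_{x_0}$ or $\mu_{x_0}=p$ for some $x_0$. In either case $p_*=\gamma_{x_0}$. The bound $\Psi\le1$ then says that (\ref{eq:mgf}) is at most one for all $t$. This forces $x_0$ to be the mean of $p$, and $p$ to be $\sigma_0^2$-sub-Gaussian. This proves (ii). \qed

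\subsection{Proof of Proposition \ref{prop:gauss}}

For independent codes $z,z'$, we have $z^Tz'/\ell\to0$ in probability. So $\sigma^2=K(z,z)-\E_{z,z'}K(z,z')\to\sigma_0^2$, and $\sigma_*\to\sigma_0$ by (\ref{eq:sandwich}).

Let $t_j>-1/\lambda_0$ solve $\sum_{k\ge0}n_k(1/\lambda_k+t_j)^{-1}=s_j^2$. Let $\pi$ be the Gaussian law whose coordinates $G_j$ are independent, with constant mean $\bar x_j$ and covariance operator $(K^{-1}+t_jI)^{-1}$. Then $p_\pi=p$, and $\log(d\pi/dq_\infty)=\E_zf(G(z))$ for a quadratic polynomial $f$. For any $\pi'$ with $p_{\pi'}=p$, we get $\KL(\pi'\|q_\infty)=\KL(\pi'\|\pi)+\int fp\,dx$. Hence $\pi=\pi_*$.

Under $\pi_*$, the residual $G-\bar G$ is independent of $\bar G$. Its $j$th coordinate has variance
\[
v_j=\sum_{k\ge1}\frac{n_k\lambda_k}{1+t_j\lambda_k}=s_j^2-\frac1{1/\lambda_0+t_j}\le\min\{s_j^2,\sigma_*^2\}
\]
at every code. Along a subsequence with $t_j\to\infty$, we have $v_j\to s_j^2$. Along a subsequence with $t_j$ bounded, we have $v_j\to\sigma_0^2$, since $\lambda_1\to0$. In view of the upper bound, the limit is $\min\{s_j^2,\sigma_0^2\}$ in both cases. Hence $\bar G\stackrel{d}{\to}U_*$.

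The covariance between the $j$th residuals at two independent codes has mean square
\[
\sum_{k\ge1}n_k(1/\lambda_k+t_j)^{-2}\le\lambda_1^*s_j^2\to0 .
\]
The residual vectors at two independent codes are therefore asymptotically independent. So for each bounded continuous $g$, the variance of $\E_z\,g(G(z)-\bar G)$ tends to zero. Thus the law of the residual over $z$ converges in probability to $\mathcal N(0,\diag(\min\{s_j^2,\sigma_0^2\}))$. \qed

\subsection{Proof of Proposition \ref{prop:deep}}

By the Hermite expansion, $\kappa$ is a probability generating function that is strictly convex on $[0,1]$. Let $\kappa_L$ be its $L$th iterate, and put $t(z,z')=(b_0+w_0z^Tz'/\ell)/v$. Then $K=b_L-b+v\kappa_L(t)$.

(i) Each power of the kernel $t$ is positive semidefinite, so it has nonnegative mean. Hence
\[
\sigma^2=v\{1-\E_{z,z'}\kappa_L(t(z,z'))\}\le v\{1-\kappa_L(0)\}.
\]
Convexity gives $1-\kappa(s)\le\chi(1-s)$ on $[0,1]$, and so $\sigma^2\le v\chi^L$. For $\chi\le1$, the only fixed point of $\kappa$ in $[0,1]$ is $1$, so $\kappa_L(0)\to1$. Now apply (\ref{eq:sandwich}).

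(ii) For $z\ne z'$, we have $|t(z,z')|\le1-c_1/\ell$ with a constant $c_1>0$. Since $\kappa_L$ has nonnegative coefficients,
\[
|\kappa_L(t(z,z'))-\kappa_L(0)|\le\kappa_L(1-c_1/\ell)-\kappa_L(0).
\]
Strict convexity gives $\kappa'(c)<1$, and $c$ attracts all of $[0,1)$. The fixed point $1$ is repelling because $\chi>1$. So $O(\log\ell)$ iterations bring both $0$ and $1-c_1/\ell$ into a fixed neighborhood of $c$ in $[0,1)$ on which $\kappa'\le\vartheta<1$. Therefore
\[
\max_{z\ne z'}|\kappa_L(t(z,z'))-c|\le 3\vartheta^{L-O(\log\ell)},
\]
which is $o(2^{-\ell})$ when $L\ge C\ell$ and $C$ is large. The matrix $(K(z,z'))$ is thus the sum of $v(1-c)I_M$, a constant matrix, and a matrix of operator norm $o(1)$. Hence $M\lambda_k\to v(1-c)$ uniformly in $k\ge1$. Finally, $b_L\le\lambda_0\le b_L+v$. \qed

\end{document}
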